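# CHARACTERIZATION OF CONVEXITY FOR CONTINUOUS AND LOWER SEMICONTINUOUS FUNCTIONS BY THE LIMITING SECOND-ORDER SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is shown to be convex if and only if the limiting second-order subdifferential of the indicator function of its epigraph is positive semi-definite (PSD), or, equivalently, that of $(x,t)\mapsto\max\{\varphi(x),t\}$ is PSD. The epigraphical criterion extends to every proper lower semicontinuous function that has a convex domain and is radially continuous wherever its restriction to the domain fails to be locally bounded. Both requirements are necessary for convexity. We also prove that the PSD property of $\partial^2\varphi$ itself characterizes the convexity of a continuous function under three first-order conditions. These are necessary for convexity, and none of them can be omitted. They hold for all continuous functions with finite one-sided partial derivatives and for all continuous semialgebraic functions with nonempty subdifferentials. Corresponding criteria for strong convexity follow.

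*2020 Mathematics Subject Classification:* 49J52, 49J53, 26B25.

*Key words and phrases:* Convexity, Strong convexity, Epigraph, Positive semi-definiteness, Limiting second-order subdifferential.

## 1. INTRODUCTION

The convexity of a $C^2$ function can be read off from its Hessian matrices. Since the functions met in optimization are often nonsmooth, one would like a similar test for them. With Mordukhovich's limiting second-order subdifferential in place of the Hessian, the natural candidate is

$$\langle z,u\rangle\ge0\quad\text{whenever }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u).\tag{1.1}$$

Every proper lower semicontinuous (l.s.c.) convex function satisfies (1.1); see [1, 12].

The converse was obtained by Chieu, Chuong, Yao and Yen [1] for $C^{1,1}$ and piecewise linear functions, and by Chieu and Yao [4] for functions that are piecewise $C^2$ on a finite polyhedral partition. It was also proved for $C^1$ functions [2], lower-$C^2$ functions [3], lower-$C^1$ functions [9], and extended-real-valued weakly convex functions [10]. Some of these results are infinite-dimensional; our comparisons concern $\mathbb R^n$. On the other hand, Chieu and Huy [2] showed that (1.1) does not imply convexity for general locally Lipschitz functions.

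Recently, Phat and Rockafellar [11] characterized convexity of locally Lipschitz or weakly convex functions by the nonnegativity of the variational modulus of convexity, a condition that entails prox-regularity, and derived second-order tests from it. The idea of applying second-order subdifferentials to indicator functions is also not new; see [5] and [11, Section 5]. We have not had access to the text of [5]. In [11, Section 1], the earlier results on sets are described as relying on particular structures, such as smooth boundaries or local epigraph representations.

Our aim is to *characterize convexity by the limiting second-order subdifferential without assuming piecewise smoothness, Lipschitz continuity, Clarke regularity or prox-regularity*. We do this in two ways.

First, Theorem 3.4 shows that a continuous function is convex if and only if it satisfies (1.1) and three first-order conditions. These require that $\partial\varphi(x)$ have length zero on a dense set, that $\partial\varphi$ be nonempty at the points of infinitely steep descent along a coordinate axis, and that such points lie on countably many Lipschitz hypersurfaces. The conditions hold for every continuous function with finite one-sided partial derivatives, so the main theorem of [4] is a special case. None of them can be dropped.

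Second, all three conditions become superfluous when the same test is applied to the indicator function $\delta_E$ of $E=\operatorname{epi}\varphi$:

$$\langle Z,U\rangle\ge0\quad\text{whenever }(X,V)\in\operatorname{gph}\partial\delta_E,\ U\in\mathbb R^{n+1},\ Z\in\partial^2\delta_E(X,V)(U).\tag{1.2}$$

By Theorem 4.3, a proper l.s.c. function is convex if and only if it satisfies (1.2), has a convex domain, and is radially continuous wherever its restriction to the domain is not locally bounded. In particular, *an arbitrary continuous function $\varphi:\mathbb R^n\to\mathbb R$ is convex if and only if $(x,t)\mapsto\max\{\varphi(x),t\}$ satisfies* (1.1).

Section 2 collects the tools. Section 3 deals with (1.1). Section 4 deals with (1.2) and ends with the criteria for strong convexity.

## 2. PRELIMINARIES

Our terminology follows [8, 13]. We write $B(x,r)$ for an open ball, $\mathbb B$ for the closed unit ball, $e_1,\dots,e_n$ for the standard basis, and $\mathcal H^s$ for the $s$-dimensional Hausdorff measure. Put $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$.

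Let $\varphi$ be l.s.c. and finite at $x$. The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of the vectors $y$ such that
$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+o(\|x'-x\|).$$
The *limiting subdifferential* $\partial\varphi(x)$ consists of the limits of sequences $y_k\in\widehat\partial\varphi(x_k)$ with $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. Both sets are empty outside $\operatorname{dom}\varphi$.

For a locally closed set $S$, the *normal cones* are $\widehat N_S=\widehat\partial\delta_S$ and $N_S=\partial\delta_S$; the same formulas are used for arbitrary sets. For convex $S$, both are the normal cone of convex analysis. The *coderivative* of a set-valued mapping $T$ and the *limiting second-order subdifferential* of $\varphi$ are
$$D^*T(x,y)(u)=\{z:(z,-u)\in N_{\operatorname{gph}T}(x,y)\},\qquad \partial^2\varphi(x,y)=D^*(\partial\varphi)(x,y).$$
A mapping $H$ is *PSD* if $\langle z,u\rangle\ge0$ whenever $z\in H(u)$. The subdifferential constructions are local, so they also apply to functions defined on open sets.

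For a proper l.s.c. function $\varphi$ with epigraph $E$, we use the following facts; see [13, Proposition 6.6, Proposition 8.7, Theorems 8.9 and 9.13].

**(F1)** The set $\operatorname{gph}N_E$ is closed, and every normal to $E$ has the form $(v,-\lambda)$ with $\lambda\ge0$. Moreover, $y\in\partial\varphi(x)$ if and only if $(y,-1)\in N_E(x,\varphi(x))$.

**(F2)** The function $\varphi$ is Lipschitz near $x\in\operatorname{dom}\varphi$ if and only if $N_E(x,\varphi(x))$ contains no vector $(v,0)$ with $v\ne0$. In that case $\partial\varphi$ is nonempty-valued and bounded near $x$.

**(F3)** If $\varphi$ is finite and continuous on an open set $O$, then the graph of $\partial\varphi$ over $O$ is closed in $O\times\mathbb R^n$.

We also need three classical facts from real analysis.

**(F4)** A continuous function on a segment that is locally convex on the relative interior of the segment is convex.

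**(F5)** A locally bounded function on an open set that is convex on all segments parallel to the vectors of a fixed basis is locally Lipschitz. (Its slopes along these segments are locally bounded.)

**(F6)** (Dini) If $g$ is continuous on $[a,b]$ and its lower right derivative is at least $-L$ on $[a,b)$, then $g(b)-g(a)\ge-L(b-a)$.

**Theorem 2.1** (see [1, Theorem 3.2] and [12, Theorem 2.1]). *Every proper l.s.c. convex function $\varphi:\mathbb R^n\to\overline{\mathbb R}$ satisfies* (1.1).

By locality, the same holds for finite convex functions on open convex sets. The next result is the Fréchet form of Zagrodny's approximate mean value theorem.

**Theorem 2.2** (see [8, Theorem 3.49]). *Let $\psi$ be an $\overline{\mathbb R}$-valued l.s.c. function on an open set containing $[a,b]$, finite at $a$ and $b$, where $a\ne b$. Then there are $c\in[a,b)$, $x_k\to c$ with $\psi(x_k)\to\psi(c)$, and $z_k\in\widehat\partial\psi(x_k)$ such that*
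$$\psi(b)-\psi(a)\le\liminf_{k\to\infty}\langle z_k,b-a\rangle.$$

## 3. CHARACTERIZATION OF CONVEXITY FOR CONTINUOUS FUNCTIONS

In this section $O\subset\mathbb R^n$ is nonempty, open and convex. We call $x\in O$ a *steep point* of $\varphi:O\to\mathbb R$ if
$$\liminf_{t\to0}\frac{\varphi(x+te_i)-\varphi(x)}{|t|}=-\infty\quad\text{for some }i.$$
Locally Lipschitz functions have no steep points. A *Lipschitz hypersurface* is the zero set of a function
$$\ell(x)=\langle x,\nu\rangle-\gamma(x-\langle x,\nu\rangle\nu),\tag{3.1}$$
where $\|\nu\|=1$ and $\gamma:\nu^\perp\to\mathbb R$ is Lipschitz. For $n=1$ it is a single point.

Three lemmas prepare the theorem. The first combines scalarization with a mean value theorem, as in the proof of [3, Theorem 3.2]. There a single-valued resolvent is scalarized, whereas here we minimize over the values of a set-valued mapping.

**Lemma 3.1.** *Let $T:O\rightrightarrows\mathbb R^n$ be locally bounded, with graph closed in $O\times\mathbb R^n$. Suppose that $D^*T(x,y)$ is PSD for all $(x,y)\in\operatorname{gph}T$. Then for any $a,b\in O$ and $y\in T(b)$ there is $y'\in T(a)$ with $\langle y-y',b-a\rangle\ge0$.*

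*Proof.* We may assume $u:=b-a\ne0$. The function $\mu(x)=\min\{\langle w,u\rangle:w\in T(x)\}$, with $\min\emptyset=+\infty$, is l.s.c. Hence $\psi=\min\{\mu,\mu(b)+1\}$ is finite and l.s.c.

Let $z\in\widehat\partial\psi(x)$. If $\mu(x)>\mu(b)+1$, then $\psi$ is constant near $x$ and $z=0$. Otherwise choose $w\in T(x)$ with $\langle w,u\rangle=\mu(x)=\psi(x)$. For $(x',w')\in\operatorname{gph}T$,
$$\langle w'-w,u\rangle\ge\psi(x')-\psi(x)\ge\langle z,x'-x\rangle+o(\|x'-x\|),$$
so $z\in D^*T(x,w)(u)$. In both cases $\langle z,u\rangle\ge0$.

Theorem 2.2, applied from $b$ to $a$, now gives $\psi(a)\le\psi(b)=\mu(b)$. Therefore $\mu(a)\le\mu(b)\le\langle y,u\rangle$, which is the assertion. ∎

**Lemma 3.2.** *Let $\varphi$ be Lipschitz near $\bar x$, with $\mathcal H^1(\partial\varphi(\bar x))=0$. Then for each $\varepsilon>0$ there are points $x_0$ arbitrarily close to $\bar x$ with $\operatorname{diam}\partial\varphi(x_0)\le2\varepsilon$.*

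*Proof.* For every $y$, the set $\{\|y'-y\|:y'\in\partial\varphi(\bar x)\}$ is Lebesgue null. Hence the compact set $\partial\varphi(\bar x)$ can be covered by finitely many open balls of radii less than $\varepsilon$ whose boundary spheres it does not meet. By (F2) and (F3), for all $x$ in a sufficiently small open neighborhood $W$ of $\bar x$, the set $\partial\varphi(x)$ is covered by the same balls and misses the same spheres.

By Rademacher's theorem, $\varphi$ is differentiable at some $x_0\in W$. The gradient lies in one of the balls. After subtracting a linear function from $\varphi$, we may assume that this ball is $B(0,r)$. Thus $\|\nabla\varphi(x_0)\|<r$, and no subgradient at a point of $W$ has norm $r$.

Choose a small closed ball $Q\subset W$ centered at $x_0$ such that $\varphi(x)+r\|x-x_0\|>\varphi(x_0)$ on the boundary of $Q$. For every $x_1$ close enough to $x_0$, we still have $\varphi(x)+r\|x-x_1\|>\varphi(x_1)$ on that boundary. So $\varphi+r\|\cdot-x_1\|$ attains its minimum over $Q$ at an interior point $\hat x$.

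If $\hat x\ne x_1$, then $\widehat\partial\varphi(\hat x)$ contains a vector of norm $r$, which is impossible. Hence $\varphi(x_1)\le\varphi(x)+r\|x-x_1\|$ for all $x\in Q$ and all $x_1$ near $x_0$. It follows that $\varphi$ is $r$-Lipschitz near $x_0$, and $\partial\varphi(x_0)\subset r\mathbb B$. ∎

**Lemma 3.3.** *Let $\varphi:O\to\mathbb R$ be locally Lipschitz and satisfy* (1.1). *If $\mathcal H^1(\partial\varphi(x))=0$ for all $x$ in a dense subset of $O$, then $\varphi$ is convex.*

*Proof.* Take $a,b\in O$, $y_a\in\partial\varphi(a)$ and $y_b\in\partial\varphi(b)$. Lemma 3.2 provides $c_k\to(a+b)/2$ with $\operatorname{diam}\partial\varphi(c_k)\to0$. By Lemma 3.1, there are $w_k,w_k'\in\partial\varphi(c_k)$ such that
$$\langle y_a-w_k,a-c_k\rangle\ge0,\qquad\langle y_b-w_k',b-c_k\rangle\ge0.$$
Along a subsequence, $w_k$ and $w_k'$ have a common limit. Passing to the limit and adding, we get $\langle y_b-y_a,b-a\rangle\ge0$. Thus $\partial\varphi$ is monotone.

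For $a\neq b$, Theorem 2.2 and local boundedness give $c\in[a,b)$ and $z\in\partial\varphi(c)$ with $\varphi(b)-\varphi(a)\le\langle z,b-a\rangle$. By monotonicity, the right-hand side is at most $\langle y_b,b-a\rangle$. So $\varphi$ has a supporting affine function at every $b\in O$, and is convex. ∎

We come to the first main result. Its proof uses the classical device of applying Baire's theorem to the closed set where the desired conclusion fails.

**Theorem 3.4.** *A continuous function $\varphi:O\to\mathbb R$ is convex if and only if it satisfies* (1.1) *and the following conditions:*

(a) *$\mathcal H^1(\partial\varphi(x))=0$ for all $x$ in a dense subset of $O$;*

(b) *$\partial\varphi(x)\ne\emptyset$ at every steep point $x$;*

(c) *the steep points can be covered by countably many Lipschitz hypersurfaces.*

*Proof.* A convex function on $O$ is locally Lipschitz, its subdifferential is a singleton almost everywhere, and it satisfies (1.1) by Theorem 2.1. This proves necessity.

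Conversely, assume (1.1) and (a)–(c). Let $K$ be the set of points of $O$ near which $\varphi$ is not Lipschitz. It is closed in $O$, and $\varphi$ is locally convex on $O\setminus K$ by Lemma 3.3. In view of (F4), it suffices to prove that $K=\emptyset$. Suppose the contrary.

For $m\in\mathbb N$, define
$$A_m=\{x\in O:\varphi(x+te_i)\ge\varphi(x)-m|t|\text{ whenever }1\le i\le n,\ |t|\le1/m,\ x+te_i\in O\},$$
$$S_m=\{x\in O:\partial\varphi(x)\cap m\mathbb B\ne\emptyset\}.$$
These sets are closed in $O$, by continuity and (F3). If $\Gamma_j$ are the hypersurfaces in (c), then by (b) the sets $A_m$ and $\Gamma_j\cap S_m$ cover $O$. By Baire's theorem, there are $\bar x\in K$ and an open ball $B\subset O$ centered at $\bar x$ such that $K\cap B$ lies in one of these sets. There are two cases.

**Case 1.** $K\cap B\subset A_m$.

Choose $r\in(0,1/m]$ with $\bar x+2r\mathbb B\subset B$. Let $M$ bound $|\varphi|$ on this closed ball, and put $L=\max\{m,2M/r\}$. We claim that
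$$\liminf_{t\downarrow0}\frac{\varphi(x+td)-\varphi(x)}{t}\ge-L\quad\text{for }x\in B(\bar x,r),\ d\in\{\pm e_1,\dots,\pm e_n\}.\tag{3.2}$$

For $x\in K$ this follows from $x\in A_m$. For $x\notin K$, let $s$ be the least $t\in(0,r]$ with $x-td\in K$, and let $s=r$ if there is no such $t$. By (F4), $\varphi$ is convex on $[x-sd,x+\eta d]$ for small $\eta>0$. So the left-hand side of (3.2) is at least $(\varphi(x)-\varphi(x-sd))/s$. This quotient is at least $-m$ if $x-sd\in K$, and at least $-2M/r$ otherwise. The claim follows.

By (3.2) and (F6), $\varphi$ is $L$-Lipschitz on every segment in $B(\bar x,r)$ parallel to a coordinate axis. Hence it is Lipschitz on a cube around $\bar x$, contrary to $\bar x\in K$.

**Case 2.** $K\cap B\subset\Gamma\cap S_m$, where $\Gamma=\{\ell=0\}$ and $\ell$ is as in (3.1).

Choose a basis $d_1,\dots,d_n$ of unit vectors so close to $\nu$ that $\ell(x+td_j)\ge\ell(x)+t/2$ for all $x$, all $j$ and all $t\ge0$. Each line parallel to some $d_j$ then meets $\Gamma$ exactly once. By (F4), $\varphi$ is convex on every segment $[x,x']\subset B$ with $(x,x')\cap\Gamma=\emptyset$. For such a segment,
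$$\langle y,x'-x\rangle\le\varphi(x')-\varphi(x)\quad\text{for all }y\in\widehat\partial\varphi(x).\tag{3.3}$$

We first split the graph of $\partial\varphi$ along a concave kink, as is done for a hyperplane in [4]. Since $\bar x\in K$, (F5) shows that $\varphi$ is nonconvex on some segment in $B$ parallel to a vector $d\in\{d_1,\dots,d_n\}$. The relative interior of this segment meets $\Gamma$ at a point $x_0$, and $\varphi$ is convex on each of the two resulting subsegments. Therefore the left derivative at $x_0$ along $d$ strictly exceeds the right derivative, infinite values being allowed.

By continuity, there are $h>0$, real numbers $\alpha>\alpha'$, and an open ball $B'\subset B$ centered at $x_0$ such that, for all $x\in B'$, we have $x\pm hd\in B$ and
$$\frac{\varphi(x)-\varphi(x-hd)}h>\alpha>\alpha'>\frac{\varphi(x+hd)-\varphi(x)}h.$$
For $x\in B'$ and $y\in\widehat\partial\varphi(x)$, (3.3) now gives
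$$\ell(x)\le0\ \Rightarrow\ \langle y,d\rangle>\alpha,\qquad\ell(x)\ge0\ \Rightarrow\ \langle y,d\rangle<\alpha'.\tag{3.4}$$
In particular, $\widehat\partial\varphi$ is empty on $\Gamma\cap B'$. Since $\varphi$ is locally convex off $K$, it follows that $\Gamma\cap B'\subset K\cap B\subset S_m$.

For $x\in B'$, put
$$T_-(x)=\{y\in\partial\varphi(x):\langle y,d\rangle\ge\alpha\},\qquad T_+(x)=\{y\in\partial\varphi(x):\langle y,d\rangle\le\alpha'\}.$$
By (3.4), $\partial\varphi=T_-\cup T_+$ on $B'$. The two graphs are disjoint and closed in $B'\times\mathbb R^n$. Each therefore coincides with $\operatorname{gph}\partial\varphi$ near any of its points, so the coderivatives of $T_\pm$ are PSD. It also follows from (3.4) that
$$\text{each point of }\operatorname{gph}T_-\text{ is a limit of pairs }(p_k,y_k)\text{ with }y_k\in\widehat\partial\varphi(p_k),\ \ell(p_k)<0.\tag{3.5}$$

The two sets $F_\pm=\{x\in\Gamma\cap B':T_\pm(x)\cap m\mathbb B\ne\emptyset\}$ are relatively closed and cover $\Gamma\cap B'$. So one of them has nonempty interior relative to $\Gamma$. Replacing $\ell,d_j,\alpha,\alpha'$ by $-\ell,-d_j,-\alpha',-\alpha$ if necessary, we may assume that it is $F_-$. Choose $x_1\in\Gamma$ and $r>0$ such that $Q:=x_1+2r\mathbb B\subset B'$ and $\Gamma\cap Q\subset F_-$. Let $M$ bound $|\varphi|$ on $Q$.

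Next we show that $T_-$ is bounded on $B(x_1,r)$. Let $p\in\Gamma\cap Q$, and let $s>0$ satisfy $p-sd_j\in B$. Take $y\in T_-(p)\cap m\mathbb B$, approximate $(p,y)$ as in (3.5), and apply (3.3) to $[p_k,p_k-sd_j]$. In the limit,
$$\varphi(p)-\varphi(p-sd_j)\le ms.\tag{3.6}$$

Now let $x\in B(x_1,r)$ with $\ell(x)<0$, and let $y\in\widehat\partial\varphi(x)$. Taking $x'=x-rd_j$ in (3.3) gives $\langle y,d_j\rangle\ge-2M/r$. If $[x,x+rd_j]$ misses $\Gamma$, then (3.3) gives $\langle y,d_j\rangle\le2M/r$. If it meets $\Gamma$ at $p=x+sd_j$, then (3.3) and (3.6) give $\langle y,d_j\rangle\le m$. Since the $d_j$ form a basis, these vectors $y$ are uniformly bounded. By (3.5), $T_-$ is bounded on $B(x_1,r)$.

Lemma 3.1 thus applies to $T_-$ on $B(x_1,r)$. As $T_-(x_1)\ne\emptyset$, it yields $T_-(x_1+\frac r2d)\ne\emptyset$. But $\ell(x_1+\frac r2d)>0$, which contradicts (3.5).

Both cases are impossible, so $K=\emptyset$. ∎

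**Corollary 3.5.** *Condition* (1.1) *is equivalent to the convexity of $\varphi:O\to\mathbb R$ in each of the following situations:*

(i) *$\varphi$ is locally Lipschitz, and either $\partial\varphi$ is single-valued on a dense set or $\mathcal H^{n+1}(\operatorname{gph}\partial\varphi)=0$;*

(ii) *$\varphi$ is continuous and has finite left and right partial derivatives at every point;*

(iii) *$\varphi$ is continuous and semialgebraic, and $\partial\varphi(x)\ne\emptyset$ for all $x\in O$.*

*Proof.* We verify (a)–(c). In (i) and (ii) there are no steep points, so only (a) needs proof.

(i) The first alternative gives (a) directly. Under the second, Eilenberg's inequality [7, 2.10.25], applied to the projection $(x,y)\mapsto x$, gives $\mathcal H^1(\partial\varphi(x))=0$ for almost every $x$.

(ii) The vector $g$ of right partial derivatives is locally a pointwise limit of continuous mappings, so its points of continuity are dense. Let $x$ be such a point and let $\varepsilon>0$. By (F6), applied with both signs, $\varphi-\langle g(x),\cdot\rangle$ is $\varepsilon$-Lipschitz along coordinate segments in a small cube around $x$. Hence $\partial\varphi(x)\subset g(x)+\varepsilon\sqrt n\,\mathbb B$ for every $\varepsilon>0$, and (a) follows.

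(iii) By $C^1$ cell decomposition [6], $O$ is a finite union of $C^1$ submanifolds on each of which $\varphi$ is $C^1$. The open ones have dense union, which gives (a). The steep points lie in the remaining ones, each of which is covered by countably many Lipschitz hypersurfaces. This gives (c), and (b) is assumed. ∎

Class (ii) contains the piecewise $C^2$ functions of [4]. It also contains all lower-$C^1$ functions, all differences of finite convex functions, and all everywhere differentiable functions, whether or not they are locally Lipschitz.

**Example 3.6.** No hypothesis of Theorem 3.4 can be omitted. We use the following observation for $n=1$. Suppose that every point of $\operatorname{gph}\partial\varphi$ lies in an open horizontal or vertical segment contained in the graph. Then every Fréchet normal $(z,-u)$ to the graph has $zu=0$, and (1.1) follows by taking limits.

(1) *Condition* (a). Let $A\subset\mathbb R$ be a measurable set such that both $A$ and its complement meet every interval in positive measure. Let $\varphi(x)=\int_0^x\mathbf 1_A$. This construction goes back to Rockafellar; compare [2] and [3, Example 3.9]. For $0<y<1$, the function $\varphi(x)-yx$ is monotone on no interval, so it has a local minimizer in every interval. Since $\varphi$ is nondecreasing and $1$-Lipschitz, $\operatorname{gph}\partial\varphi=\mathbb R\times[0,1]$. Thus (1.1), (b) and (c) hold, but $\varphi$ is not convex. In particular, "zero measure" cannot be weakened to "locally finite measure" in (a) or in Corollary 3.5(i).

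(2) *Condition* (b). The nonconvex semialgebraic function $\varphi(x)=-\sqrt{|x|}$, considered in [11, Example 3.7], has $\partial\varphi(0)=\emptyset$ and $\varphi''>0$ elsewhere. It satisfies (1.1), (a) and (c).

(3) *Condition* (c). Let $\varphi$ be the Cantor function, extended by constants to $\mathbb R$, and let $\mathcal C$ be the Cantor set. All subgradients are nonnegative. At the right endpoint of each gap, the left derivative is $0$ and the right derivative is $+\infty$. Such endpoints are dense in $\mathcal C$, so
$$\operatorname{gph}\partial\varphi=(\mathbb R\times\{0\})\cup(\mathcal C\times[0,\infty)).$$
Thus (1.1), (a) and (b) hold, but $\varphi$ is not convex.

(4) *Continuity.* The nonconvex l.s.c. function $\mathbf 1_{(0,\infty)}$ has subdifferential graph $(\mathbb R\times\{0\})\cup(\{0\}\times[0,\infty))$. It satisfies (1.1) and (a)–(c).

## 4. CHARACTERIZATION OF CONVEXITY FOR LOWER SEMICONTINUOUS FUNCTIONS

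We now turn to (1.2), which will be seen to reject all four functions of Example 3.6. Let $\varphi:\mathbb R^n\to\overline{\mathbb R}$ be proper and l.s.c., and put
$$D=\operatorname{dom}\varphi,\qquad E=\operatorname{epi}\varphi,\qquad G=\operatorname{gph}N_E.$$
A point $x\in D$ is called a *pole* if $\varphi(x_k)\to+\infty$ for some sequence $x_k\to x$ in $D$. The function $\varphi$ is *radially continuous* at $x\in D$ if $\varphi(x+t(x'-x))\to\varphi(x)$ as $t\downarrow0$ for every $x'\in D$.

Two lemmas are needed. The first uses the fact that $G$ records the values of $\varphi$ as well as its subgradients.

**Lemma 4.1.** *If* (1.2) *holds and $\varphi$ is locally Lipschitz on an open convex set $O\subset D$, then $\varphi$ is convex on $O$.*

*Proof.* Fix distinct $a,b\in O$ and put $u=b-a$. The function
$$\mu(x)=\min\{\langle y,u\rangle:y\in\partial\varphi(x)\}$$
is finite and l.s.c. on $O$, by (F2) and (F3). We claim that
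$$\langle z,u\rangle+\tau\mu(x)\ge0\quad\text{for all }\tau\ge0,\ x\in O,\ z\in\widehat\partial(\mu-\tau\varphi)(x).\tag{4.1}$$

Choose $y\in\partial\varphi(x)$ with $\langle y,u\rangle=\mu(x)$, and set
$$X=(x,\varphi(x)),\qquad V=(y,-1),\qquad Z=(z,\tau),\qquad U=(u,\mu(x)).$$
Over $O$, the points strictly above the graph of $\varphi$ are interior to $E$. Hence, by (F1), every $(X',V')\in G$ near $(X,V)$ has the form
$$X'=(x',\varphi(x')),\qquad V'=\lambda(y',-1),\qquad y'\in\partial\varphi(x').$$
Here $|1-\lambda|\le\|V'-V\|$, and $y'\to y$ as $V'\to V$. The choice of $z$ gives
$$\langle Z,X'-X\rangle\le\mu(x')-\mu(x)+o(\|x'-x\|)\le\langle y'-y,u\rangle+o(\|x'-x\|),$$
while $\langle U,V'-V\rangle=\lambda\langle y'-y,u\rangle$. Therefore
$$\langle Z,X'-X\rangle-\langle U,V'-V\rangle\le(1-\lambda)\langle y'-y,u\rangle+o(\|x'-x\|).$$
The right-hand side is $o(\|X'-X\|+\|V'-V\|)$. Thus $(Z,-U)\in\widehat N_G(X,V)$, and (1.2) yields (4.1).

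Take first $\tau=0$. Theorem 2.2, applied to $\mu$ from $b$ to any $c\in[a,b)$, shows that
$$\mu(c)\le\mu(b)\quad\text{for all }c\in[a,b].\tag{4.2}$$

Now let $\tau>0$ and apply Theorem 2.2 to $\psi=\mu-\tau\varphi$ from $b$ to $a$. We obtain $c\in[a,b]$, $x_k\to c$ and $z_k\in\widehat\partial\psi(x_k)$. Since $\psi(x_k)\to\psi(c)$ and $\varphi$ is continuous, $\mu(x_k)\to\mu(c)$. By (4.1) and (4.2),
$$\mu(a)-\mu(b)+\tau(\varphi(b)-\varphi(a))\le\liminf_{k\to\infty}\langle z_k,-u\rangle\le\tau\mu(c)\le\tau\mu(b).$$
Dividing by $\tau$ and letting $\tau\to\infty$, we get $\varphi(b)-\varphi(a)\le\mu(b)\le\langle y,b-a\rangle$ for every $y\in\partial\varphi(b)$. So $\varphi$ has a supporting affine function on $O$ at every $b\in O$, and is convex there. ∎

The second lemma moves a horizontal normal upward along the epigraph. It relies on the fact that all normals to $E$ lie in one half-space.

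**Lemma 4.2.** *Suppose that* (1.2) *holds, $D$ is convex, and $x_0\in D$ is not a pole. If $(v_0,0)\in N_E(x_0,t_0)$ for some $t_0\ge\varphi(x_0)$, then $\langle v_0,x'-x_0\rangle\le0$ for all $x'\in D$.*

*Proof.* Choose $r>0$ and $\beta>t_0$ such that $\varphi\le\beta-2$ on $D\cap B(x_0,r)$. Then $E$ coincides with $D\times\mathbb R$ in the open set $W=B(x_0,r)\times(\beta-2,\infty)$. Put $s=\beta-t_0$. For $k\in\mathbb N$, $X=(x,t)$ and $V=(v,-\lambda)$, define
$$\Phi_k(X,V)=k\|x-x_0\|^2+k\|v-v_0\|^2+(t-\beta)^2+ks^2\lambda.$$

By (F1), $G$ is closed and $\lambda\ge0$ on $G$. So $\Phi_k$ attains its minimum over $G$ at some $(X_k,V_k)=((x_k,t_k),(v_k,-\lambda_k))$. Comparison with $((x_0,t_0),(v_0,0))$ gives
$$k\|x_k-x_0\|^2+k\|v_k-v_0\|^2\le s^2.\tag{4.3}$$

At the minimizer, $-\nabla\Phi_k\in\widehat N_G(X_k,V_k)$. Hence (1.2) gives $\langle\nabla_X\Phi_k,\nabla_V\Phi_k\rangle\le0$ there, that is,
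$$4k^2\langle x_k-x_0,v_k-v_0\rangle+2ks^2(\beta-t_k)\le0.$$
By (4.3), the first term is at least $-2ks^2$. Consequently $t_k\ge\beta-1$.

It also follows from (4.3) that $(x_k,v_k)\to(x_0,v_0)$. So $X_k\in W$ for large $k$, and then $V_k$ is normal to the convex set $D\times\mathbb R$. Thus $\langle v_k,x'-x_k\rangle\le0$ for all $x'\in D$. Letting $k\to\infty$ finishes the proof. ∎

Here is the second main result.

**Theorem 4.3.** *A proper l.s.c. function $\varphi:\mathbb R^n\to\overline{\mathbb R}$ is convex if and only if its domain is convex, it is radially continuous at each of its poles, and* (1.2) *holds.*

*Proof.* A proper l.s.c. convex function has a convex domain and is radially continuous at every point of it. It satisfies (1.2) by Theorem 2.1 applied to $\delta_E$.

For the converse, we first reduce to the case $\operatorname{int}D\ne\emptyset$. After an isometry of $\mathbb R^n$, the affine hull of $D$ is $\mathbb R^q\times\{0\}$. The case $q=0$ is trivial. Otherwise let $E_0$ be the epigraph of the restriction of $\varphi$ to $\mathbb R^q$. Up to the order of coordinates,
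$$E=E_0\times\{0\},\qquad G=\operatorname{gph}N_{E_0}\times(\{0\}\times\mathbb R^{n-q}).$$
Normals to $\operatorname{gph}N_{E_0}$, completed by zeros, are normals to $G$. So the restriction inherits all the hypotheses, and we may assume that $O:=\operatorname{int}D\ne\emptyset$.

**Step 1.** *$\varphi$ is Lipschitz and convex near every $x\in O$ that is not a pole.*

Since $x$ is interior to $D$, Lemma 4.2 shows that $(v,0)\in N_E(x,\varphi(x))$ forces $v=0$. The assertion follows from (F2) and Lemma 4.1.

**Step 2.** *There are no poles in $O$.*

By Step 1, the set $K$ of poles in $O$ is closed in $O$. Suppose that it is nonempty. The closed sets $\{\varphi\le m\}$, $m\in\mathbb N$, cover $K$. By Baire's theorem, there are $\bar x\in K$, an open ball $B\subset O$ centered at $\bar x$, and $m$ such that $\varphi\le m$ on $K\cap B$.

Let $a,b\in B$. The restriction of $\varphi$ to $[a,b]$ is continuous, by Step 1 and radial continuity at the poles. By (F4), it is convex on the closure of each component of $(a,b)\setminus K$. The endpoints of such a component belong to $K\cup\{a,b\}$. Therefore
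$$\varphi\le\max\{m,\varphi(a),\varphi(b)\}\quad\text{on }[a,b].$$
So the set $\{x\in B:\varphi(x)\le\alpha\}$ is convex for every $\alpha\ge m$. For large $\alpha$ it contains the vertices of a simplex having $\bar x$ in its interior. Then $\varphi$ is bounded above near $\bar x$, a contradiction.

By Steps 1 and 2 and (F4), $\varphi$ is continuous and convex on $O$.

**Step 3.** *For all $x_0\in D$ and $p\in O$,*
$$\lim_{t\downarrow0}\varphi(x_0+t(p-x_0))=\varphi(x_0).\tag{4.4}$$

At poles this is assumed, so suppose that $x_0$ is not a pole. Put $d=p-x_0$. If (4.4) fails, then by lower semicontinuity there are $\eta>0$ and $s_k\downarrow0$ with $\varphi(x_0+s_kd)\ge\varphi(x_0)+\eta$. Applying Theorem 2.2 on $[x_0,x_0+s_kd]$, we find $x_k\to x_0$ in $D$ and $y_k\in\widehat\partial\varphi(x_k)$ with
$$\langle y_k,d\rangle\ge\frac{\eta}{2s_k}.$$
In particular, $\|y_k\|\to\infty$.

The sequence $\varphi(x_k)$ is bounded, since $\varphi$ is l.s.c. and $x_0$ is not a pole. Along a subsequence, $\varphi(x_k)\to t_0\ge\varphi(x_0)$ and $y_k/\|y_k\|\to v_0$, where $\|v_0\|=1$ and $\langle v_0,d\rangle\ge0$. By (F1), $(v_0,0)\in N_E(x_0,t_0)$. For small $\varepsilon>0$ we have $p+\varepsilon v_0\in D$, so Lemma 4.2 gives $\langle v_0,d\rangle+\varepsilon\le0$. This contradiction proves (4.4).

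Finally, fix $p\in O$ and write $x^t=x+t(p-x)$, which lies in $O$ for $x\in D$ and $t\in(0,1]$. For $a,b\in D$ and $c=(1-\theta)a+\theta b$ with $\theta\in[0,1]$, convexity on $O$ gives
$$\varphi(c^t)\le(1-\theta)\varphi(a^t)+\theta\varphi(b^t).$$
Letting $t\downarrow0$ and using (4.4), we conclude that $\varphi$ is convex. ∎

**Corollary 4.4.** (i) *A proper l.s.c. function whose domain is convex and whose restriction to the domain is locally bounded is convex if and only if* (1.2) *holds.*

(ii) *A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is convex if and only if the function $(x,t)\mapsto\max\{\varphi(x),t\}$ satisfies* (1.1) *on $\mathbb R^{n+1}$.*

*Proof.* In (i) there are no poles, so Theorem 4.3 applies. In (ii), necessity follows from Theorem 2.1.

For sufficiency in (ii), note that subtracting a linear function preserves (1.1). Hence $\psi(x,t)=\max\{\varphi(x)-t,0\}$ satisfies (1.1). We claim that, for $V=(v,-\lambda)$ with $\lambda<1$,
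$$V\in\widehat\partial\psi(X)\iff X\in E\text{ and }V\in\widehat N_E(X).\tag{4.5}$$

If $X\notin E$, then $\partial\psi/\partial t=-1$ at $X$, so every Fréchet subgradient there has $\lambda=1$. If $X\in E$, then $\widehat\partial\psi(X)\subset\widehat N_E(X)$, because $\psi$ vanishes on $E$. This proves the forward implication.

Conversely, let $V\in\widehat N_E(X)$ and $0<\varepsilon<1-\lambda$. The point $X''=X'+(0,\psi(X'))$ lies in $E$ and tends to $X$ as $X'\to X$. For $X'$ near $X$ we thus have $\langle V,X''-X\rangle\le\varepsilon\|X''-X\|$, whence
$$\langle V,X'-X\rangle\le(\lambda+\varepsilon)\psi(X')+\varepsilon\|X'-X\|\le\psi(X')+\varepsilon\|X'-X\|.$$
This proves (4.5).

Taking limits, we see that $\operatorname{gph}\partial\psi$ and $G$ coincide in the open set $\{\lambda<1\}$. So (1.2) holds at the points of $G$ in that set. For $\kappa>0$, the map $(X,V)\mapsto(X,\kappa V)$ preserves $G$ and carries a normal $(Z,-U)$ to $(Z,-U/\kappa)$. Hence (1.2) holds on all of $G$, and (i) applies. ∎

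**Remark 4.5.** (1) Neither of the first two conditions in Theorem 4.3 can be omitted. The function $\delta_{\{-1,1\}}$ (compare [11, Example 3.12]) has no poles. The l.s.c. function equal to $1/|x|$ for $x\ne0$ and to $0$ at the origin has domain $\mathbb R$. Both are nonconvex. Both satisfy (1.2), because their epigraphs are finite disjoint unions of closed convex sets.

(2) The reduction to the affine hull and the last paragraph of the proof of Theorem 4.3 also work for (1.1). Suppose that a proper l.s.c. function has a convex domain and is radially continuous on it. Suppose also that its restriction to the relative interior of the domain is continuous and satisfies (a)–(c) within the affine hull. Then, by Theorem 3.4, it is convex if and only if (1.1) holds. This covers the weakly convex functions of [10].

We finish with strong convexity. A function $\varphi$ is *strongly convex with constant* $\rho>0$ exactly when $\tilde\varphi=\varphi-\rho\|\cdot\|^2$ is convex. As in [4, Theorem 3.4], it remains to follow the second-order condition through this shift.

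**Theorem 4.6.** *Let $\rho>0$.*

(i) *Let $\varphi$ be finite and continuous on an open convex set and satisfy* (a)–(c) *of Theorem* 3.4. *Then $\varphi$ is strongly convex with constant $\rho$ if and only if*
$$\langle z,u\rangle\ge2\rho\|u\|^2\quad\text{whenever }(x,y)\in\operatorname{gph}\partial\varphi,\ z\in\partial^2\varphi(x,y)(u).$$

(ii) *Let $\varphi:\mathbb R^n\to\overline{\mathbb R}$ be proper and l.s.c., have a convex domain, and be radially continuous at its poles. Then $\varphi$ is strongly convex with constant $\rho$ if and only if*
$$\langle Z,U\rangle\ge2\rho\lambda\|u\|^2\quad\text{whenever }V=(v,-\lambda)\in N_E(X),\ U=(u,\omega),\ Z\in\partial^2\delta_E(X,V)(U).$$

*Proof.* In each part, $\tilde\varphi$ satisfies the same standing assumptions as $\varphi$. We use the rule that normals are pulled back under a diffeomorphism by the transpose of its Jacobian [13, Exercise 6.7].

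(i) The map $(x,y)\mapsto(x,y+2\rho x)$ carries $\operatorname{gph}\partial\tilde\varphi$ onto $\operatorname{gph}\partial\varphi$. Hence
$$\partial^2\tilde\varphi(x,y-2\rho x)(u)=\partial^2\varphi(x,y)(u)-2\rho u,$$
and the assertion follows from Theorem 3.4 applied to $\tilde\varphi$.

(ii) The map $(x,t)\mapsto(x,t+\rho\|x\|^2)$ carries $\tilde E=\operatorname{epi}\tilde\varphi$ onto $E$. Consequently the diffeomorphism
$$(x,t,\tilde v,w)\mapsto(x,\ t+\rho\|x\|^2,\ \tilde v-2\rho wx,\ w)$$
carries $\operatorname{gph}N_{\tilde E}$ onto $G$. At corresponding points with $w=-\lambda$, the normals $(Z,-U)$ to $G$, where $Z=(z,\tau)$ and $U=(u,\omega)$, correspond bijectively to the normals $(\tilde Z,-\tilde U)$ to $\operatorname{gph}N_{\tilde E}$ given by
$$\tilde Z=(z+2\rho\tau x-2\rho\lambda u,\ \tau),\qquad\tilde U=(u,\ \omega-2\rho\langle x,u\rangle).$$
Since $\langle\tilde Z,\tilde U\rangle=\langle Z,U\rangle-2\rho\lambda\|u\|^2$, the assertion follows from Theorem 4.3 applied to $\tilde\varphi$. ∎
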